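\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\bar X}

\title{Short Regret Proofs for Ranking Bandits\\ with Observable Browsing Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ranking bandit with observable browsing depth, the learner sees which
prefix of its list the user examined. The main results of Yasuda, Nakamura,
and Nguyen for this model are a finite-time regret bound for OD-UCB and the
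asymptotic optimality of OD-DMED-L as its parameter $\alpha$ tends to zero.
We give short, self-contained proofs of both, for the same algorithms and
under the same assumptions. We charge regret only to exposed items and bound
it along each sample path. The OD-UCB bound then follows by summing one
inequality. The OD-DMED-L bound follows from one binomial estimate and a
deterministic argument that identifies the best items and their order at
once. The proofs also give more: the OD-UCB bound loses its factors involving
the exposure probabilities, and OD-DMED-L is exactly asymptotically optimal
at $\alpha=0$.
\end{abstract}

\section{Introduction}

A recommender that shows items in a carousel can record where the user
stopped scrolling. It therefore knows whether an unclicked item was rejected
or never seen. Yasuda, Nakamura, and Nguyen~\cite{YNN} modeled this feedback
as a ranking bandit. They stated three theorems: a lower bound, a finite-time
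upper bound for the algorithm OD-UCB, and an asymptotic upper bound for the
algorithm OD-DMED-L that is $1+\alpha$ times the lower bound. The two upper
bounds are the main results, and each is derived through a long case
analysis.

Most of these cases can be avoided. Once the browsing depth $V$ of a round is
fixed, the learner has simply chosen $V$ items in place of the $V$ best ones,
and each wrongly chosen item returns a sample. Regret can thus be charged to
samples, each of which is drawn only once.

This paper contributes the following.
\begin{itemize}
\item We prove the OD-UCB bound (Theorem~\ref{thm:ucb}) by summing one
inequality over wrongly chosen items. The proof needs no confidence event and
no sample-size threshold, and it gives a smaller bound.
\item We prove the OD-DMED-L bound (Theorem~\ref{thm:dmed}) without separate
analyses of a wrong item set and a wrong order. The proof gives an explicit
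finite-time bound and also covers $\alpha=0$.
\item We include the lower bound (Theorem~\ref{thm:lb}), by the standard
argument, so that the optimality claim is proved in full.
\end{itemize}
The theorems are numbered as in~\cite{YNN}, and their proofs are independent
of one another. The only outside results used for the upper bounds are the
inequalities of Hoeffding and Pinsker.

\subsection*{Related Work}

Kveton et al.\ analyzed matroid and polymatroid bandits by pairing chosen
items with omitted optimal ones~\cite{Matroid,Polymatroid}. We apply their
pairing to the exposed prefix and use similar item-wise gaps. Their proofs
treat the exploration scale $\alpha=2$, with a sample-size threshold for each
pair and a telescoping lemma, whereas the bound of~\cite{YNN} concerns every
$\alpha>1/2$. We replace these steps by subtracting a fraction of the gap
from each error term. This device is the reverse amortization of Wang and
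Chen~\cite{WangChen}, and is close to the clipping of Simchowitz and
Jamieson~\cite{Clip}. We apply it to the estimation errors as well as to the
exploration bonus, which is why no confidence event is needed. Wang and Chen
also showed how to remove inverse observation probabilities from UCB bounds,
and Liu et al.~\cite{Liu} did so by passing to realized observations, as we
do. Bandits with a random number of plays were studied in~\cite{Plays}.

Exploring in the last slot while keeping the empirical leaders above it goes
back to the PIE algorithm of Combes et al.~\cite{Combes}. Lagr\'ee et
al.~\cite{Lagree} adapted PIE to the position-based model. They also noted
that, when examination is observed, the lower bound is that of Anantharam et
al.~\cite{AVW}. Our plan of discarding a set of rounds of finite expected
size follows these analyses. They rely on self-normalized deviation
inequalities, which we do not need.

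DMED is due to Honda and Takemura~\cite{DMED}, who proved its optimality for
a single play with no factor $1+\alpha$. The use of an exponential moment of
the empirical divergence to control an underestimated optimal arm is known
from work on related policies~\cite{IMED,KLMS}. Our
Lemma~\ref{lem:moment} is a Bernoulli estimate of this kind, proved by the
method of types; see~\cite{MED,MMS} for earlier uses of that method in
bandits.

The individual tools are therefore known. Our contribution is to combine them
into short proofs of the full statements of~\cite{YNN}.
Table~\ref{tab:proofs} compares the arguments.

\begin{table}[t]
\caption{Structure of the upper-bound proofs.}
\label{tab:proofs}
\centering
\small
\begin{tabular}{lp{0.38\textwidth}p{0.35\textwidth}}
\toprule
Algorithm & Yasuda et al.~\cite{YNN} & This paper\\
\midrule
OD-UCB & Four families of events and five lemmas, one of them imported
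& One inequality, summed over pairs of items\\[2pt]
OD-DMED-L & Three lemmas (wrong set, wrong order, correct ranking), each with
subcases & One binomial lemma; every batch is discarded or has the optimal
leaders\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}

We use the model of~\cite{YNN}. There are $K$ items and $L<K$ positions, and
$[K]=\{1,\dots,K\}$. The items have unknown attractiveness values
$1\ge\theta_1>\dots>\theta_K\ge0$, and this order is hidden from the learner.
In round $t$ the learner displays a ranking
$\bm a(t)=(a_1(t),\dots,a_L(t))$ of distinct items. A depth $V(t)\in[L]$ is
drawn independently of the past and of $\bm a(t)$, with
\[
\Prob\{V(t)\ge j\}=P_j,\qquad 1=P_1\ge\dots\ge P_L>0,\qquad
P_j=0\ \text{ for } j>L .
\]
The items $a_1(t),\dots,a_{V(t)}(t)$ are \emph{exposed}, and each exposed
item $i$ is clicked independently with probability $\theta_i$. The learner
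sees the depth and the clicks. The ranking $\bm a^*=(1,\dots,L)$ is optimal.
The gap of a ranking and the regret are
\[
\Delta_{\bm a}=\sum_{j=1}^LP_j(\theta_j-\theta_{a_j}),\qquad
\Reg(T)=\sum_{t=1}^T\Delta_{\bm a(t)} .
\]
Let $\Delta_{\min}$ be the smallest positive gap of a ranking, and let
$\Delta_i=\theta_L-\theta_i$ for $i>L$.

As usual, we draw the click outcomes in advance. The $n$th exposure of item
$i$ returns $X_{i,n}\sim\mathrm{Bernoulli}(\theta_i)$, and these variables
are independent of each other and of the depths. Let $\X_{i,n}$ be the mean
of $X_{i,1},\dots,X_{i,n}$. If $n_i(t)\ge1$ is the number of exposures of $i$
in the first $t$ rounds, the learner's estimate is
$\hat\theta_i(t)=\X_{i,n_i(t)}$.

We write $x_+=\max\{x,0\}$ and
$d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\in[0,\infty]$, with the usual
boundary conventions. The divergence $d$ grows when either argument moves
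away from the other. Pinsker's inequality states that $d(p,q)\ge2(p-q)^2$.

\section{Algorithms}

We recall the two algorithms from~\cite{YNN}. Ties may be broken arbitrarily.
Neither algorithm uses the horizon in its decisions, so we let both run
forever.

\subsection{Observable-Depth UCB}

In round $t$, OD-UCB computes
\[
\UCB_i(t)=\hat\theta_i(t-1)+\sqrt{\alpha\log t/n_i(t-1)},
\]
with $\UCB_i(t)=+\infty$ if $n_i(t-1)=0$. It sorts the items by decreasing
score and displays the first $L$.

\subsection{Observable-Depth DMED-L}

OD-DMED-L first displays the items in cyclic order, starting each list at the
first item not yet exposed, until all have been exposed. This
\emph{initialization} takes at most $K$ rounds. The algorithm then works in
\emph{batches}. A batch that starts in round $t$ is determined by
$n_i=n_i(t-1)$ and $\hat\theta_i=\hat\theta_i(t-1)$. Its \emph{leaders}
$a_1,\dots,a_L$ are the $L$ items with the largest estimates, in decreasing
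order. Its \emph{candidates} are the other items $i$ that satisfy
\begin{equation}\label{eq:test}
n_i\,d(\hat\theta_i,\hat\theta_{a_L})<(1+\alpha)\log(t-1).
\end{equation}
The batch displays $(a_1,\dots,a_L)$ once, and then $(a_1,\dots,a_{L-1},i)$
once for each candidate $i$. It therefore lasts at most $K$ rounds.

\section{Regret Analysis}

We record two elementary facts. First, define the \emph{loss} of round $t$ by
$\ell(t)=\sum_{j\le V(t)}(\theta_j-\theta_{a_j(t)})$. Since $V(t)$ is
independent of $\bm a(t)$,
\begin{equation}\label{eq:loss}
\E[\Reg(T)]=\E\sum_{t=1}^T\ell(t).
\end{equation}
There are as many exposed items $i>V(t)$ as unexposed items $k\le V(t)$.
Match them one-to-one, say in increasing order, and call the resulting $(i,k)$
the \emph{pairs} of round $t$. All other items cancel in the loss, so
\begin{equation}\label{eq:pairs}
\ell(t)=\sum_{\text{pairs }(i,k)}(\theta_k-\theta_i)\in[0,L].
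\end{equation}

Second, Hoeffding's inequality~\cite{Hoeffding} states that
$\Prob\{\pm(\X_{i,n}-\theta_i)\ge y\}\le e^{-2ny^2}$ for $y\ge0$ and either
sign. Summing over $n$ as in~\cite[Chapter~8]{LS} gives, for $b\ge0$ and
$x>0$,
\begin{equation}\label{eq:hoeffding}
\sum_{n\ge1}\Prob\bigl\{\pm(\X_{i,n}-\theta_i)\ge\sqrt{b/n}+x\bigr\}
\le\sum_{n\ge1}e^{-2b-2nx^2}\le\frac{e^{-2b}}{2x^2}.
\end{equation}

\subsection{Asymptotic Regret Lower Bound}

\begin{definition}
We call a learner strongly consistent if, on every instance with distinct
attractiveness values in any order, $\E[\Reg(T)]=o(T^a)$ for all $a>0$.
\end{definition}

\begin{theorem}\label{thm:lb}
Every strongly consistent learner satisfies
\[
\liminf_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}
\ge\sum_{i=L+1}^K\frac{\Delta_i}{d(\theta_i,\theta_L)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lb}.

\subsection{Finite-Time Upper Bound for OD-UCB}

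Items $i$ and $k$ need to be told apart only if $P_i\ne P_k$. We therefore
define
\[
\gamma_i=\min\{|\theta_i-\theta_k| : k\in[K],\ P_k\ne P_i\}>0 .
\]
The set is nonempty because $P_1=1$ and $P_K=0$. For $i>L$ we have
$\gamma_i=\Delta_i$.

\begin{theorem}\label{thm:ucb}
For all $\alpha>0$ and $T\ge1$, OD-UCB satisfies
\begin{equation}\label{eq:ucb}
\E[\Reg(T)]\le K+\Bigl(12\alpha\log T+6\sum_{t=1}^Tt^{-2\alpha}\Bigr)
\sum_{i=1}^K\frac1{\gamma_i}.
\end{equation}
In particular, for $\alpha>1/2$ and every $r\in[L]$,
\begin{equation}\label{eq:ucb-source}
\begin{split}
\E[\Reg(T)]\le{}&32\alpha\log T
\left(\frac1r\Bigl(\sum_{j=1}^LP_j\Bigr)^2+\Bigl(\sum_{j=1}^rP_j\Bigr)^2\right)
\left(\sum_{i=L+1}^K\frac1{P_L\Delta_i}+\frac L{\Delta_{\min}}\right)\\
&+2LK\zeta(2\alpha),
\end{split}
\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{theorem}

The proof is in Appendix~\ref{app:ucb}.

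\begin{remark}
Inequality~\eqref{eq:ucb-source} is Theorem~2 of~\cite{YNN}. The expectation
is omitted from the statement there but is explicit in its proof. The stronger
bound~\eqref{eq:ucb} depends on the depth distribution only through its
support, so it stays bounded as $P_L\downarrow0$.
\end{remark}

\subsection{Asymptotic Upper Bound for OD-DMED-L}

\begin{theorem}\label{thm:dmed}
Let $\alpha\ge0$ and $0<2\varepsilon<\min_{k\le L}(\theta_k-\theta_{k+1})$.
For all $T\ge1$, OD-DMED-L satisfies
\begin{equation}\label{eq:dmed}
\E[\Reg(T)]\le\sum_{i=L+1}^K
\frac{(1+\alpha)\Delta_i\log T}{d(\theta_i+\varepsilon,\theta_L-\varepsilon)}
+KL\Bigl(1+\frac K{P_L\varepsilon^2}+\frac L{4\varepsilon^4}\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:dmed-source}
\limsup_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}
\le(1+\alpha)\sum_{i=L+1}^K\frac{\Delta_i}{d(\theta_i,\theta_L)} .
\end{equation}
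\end{theorem}

The proof is in Appendix~\ref{app:dmed}. For $\alpha>0$,
inequality~\eqref{eq:dmed-source} is Theorem~3 of~\cite{YNN}. For $\alpha=0$
it matches Theorem~\ref{thm:lb}, so optimality holds without a limit in the
parameter.

\begin{remark}
The upper-bound proofs in~\cite{YNN} apply fixed-sample tail bounds at random
exposure counts, a step that needs further justification. Here every tail
bound concerns $\X_{i,n}$ for a deterministic $n$.
\end{remark}

\section{Conclusion}

Charging regret to realized exposures reduces each upper bound
of~\cite{YNN} to about a page. The same arguments remove the exposure
probabilities from the OD-UCB bound and show that OD-DMED-L is asymptotically
optimal at $\alpha=0$. We have not optimized the constants, and we do not
analyze the Thompson sampling algorithm of~\cite{YNN}, for which that paper
states no regret bound.

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

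We use the standard change of measure~\cite[Chapter~16]{LS}, as
does~\cite{YNN}. It rests on the Bretagnolle--Huber
inequality~\cite[Theorem~14.2]{LS}: for any event $A$,
$\Prob(A)+\Prob'(A^c)\ge\frac12e^{-D(\Prob\|\Prob')}$, where $D$ is the
relative entropy.

If $\theta_L=1$, the claimed bound is zero. Otherwise, fix $i>L$ and a value
$\lambda\in(\theta_L,1)$ different from every $\theta_k$. Replacing
$\theta_i$ by $\lambda$ gives a second instance, in which $i$ is among the
$L$ best items. Let $\Prob$ and $\Prob'$ be the laws of the first $T$ rounds
of observations in the two instances, and let $R$ and $R'$ be the expected
regrets. Only the click outcomes of item $i$ have different conditional laws,
so the chain rule gives $D(\Prob\|\Prob')=\E[n_i(T)]\,d(\theta_i,\lambda)$.

By~\eqref{eq:pairs} and $P_L>0$, every ranking that contains $i$ has a
positive gap in the first instance, and every ranking that omits $i$ has a
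positive gap in the second. Let $g$ be the least of these finitely many gaps.
Let $A$ be the event that $i$ is displayed in more than half of the $T$
rounds. Then
\[
R+R'\ge\frac{gT}2\bigl(\Prob(A)+\Prob'(A^c)\bigr)
\ge\frac{gT}4\,e^{-\E[n_i(T)]\,d(\theta_i,\lambda)} .
\]
The left side is $o(T^a)$ for every $a>0$. Taking logarithms, and letting
$T\to\infty$ and then $\lambda\downarrow\theta_L$, we obtain
$\liminf_T\E[n_i(T)]/\log T\ge1/d(\theta_i,\theta_L)$. Finally, each exposure
of an item $i>L$ belongs to a pair $(i,k)$ with $k\le L$. Hence
$\E[\Reg(T)]\ge\sum_{i>L}\Delta_i\E[n_i(T)]$ by~\eqref{eq:loss}
and~\eqref{eq:pairs}. \qed

\section{Proof of Theorem~\ref{thm:ucb}}\label{app:ucb}

Put $c_i=\gamma_i/6$, and let $(i,k)$ be a pair of a round $t\le T$. Almost
surely the depth $v=V(t)$ is a value of positive probability, so
$P_k\ge P_v>P_{v+1}\ge P_i$. Thus $\theta_k-\theta_i$ is at least both
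$\gamma_i$ and $\gamma_k$, which gives
\begin{equation}\label{eq:half}
\tfrac12(\theta_k-\theta_i)\ge2c_i+c_k .
\end{equation}
Let $n=n_i(t-1)$ and $m=n_k(t-1)$. Since $i$ is exposed in this round, each
value of $(i,n)$ arises from at most one pair in the whole run. In
particular, the pairs with $n=0$ contribute at most $K$ to the total loss.

Suppose $n\ge1$. Since $i$ is exposed and $k$ is not,
$\UCB_k(t)\le\UCB_i(t)<\infty$. Hence $m\ge1$, $t\ge2$, and
\[
\theta_k-\theta_i\le\sqrt{\tfrac{\alpha\log T}n}+(\X_{i,n}-\theta_i)
+\Bigl(\theta_k-\X_{k,m}-\sqrt{\tfrac{\alpha\log t}m}\Bigr).
\]
Subtracting~\eqref{eq:half} and taking positive parts yields
\[
\frac{\theta_k-\theta_i}2\le
\underbrace{\Bigl(\sqrt{\tfrac{\alpha\log T}n}-c_i\Bigr)_+}_{B_{i,n}}
+\underbrace{\bigl(\X_{i,n}-\theta_i-c_i\bigr)_+}_{O_{i,n}}
+\underbrace{\Bigl(\theta_k-\X_{k,m}-\sqrt{\tfrac{\alpha\log t}m}-c_k\Bigr)_+}_{U_{k,m,t}} .
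\]
The three terms measure the bonus, the overestimation of $i$, and the
underestimation of $k$. Sum over all pairs. Each $(i,n)$ and each $(k,t)$
occurs at most once, so
\begin{equation}\label{eq:path}
\sum_{t=1}^T\ell(t)\le K+2\sum_{i=1}^K\sum_{n\ge1}
\Bigl(B_{i,n}+O_{i,n}+\sum_{t=2}^TU_{i,n,t}\Bigr).
\end{equation}
Now use $(y-c)_+=\int_c^\infty\ind\{y\ge x\}\,\mathrm dx$. At most
$\alpha\log T/x^2$ values of $n$ satisfy $\sqrt{\alpha\log T/n}\ge x$.
Integrating this count over $x\ge c_i$, and likewise~\eqref{eq:hoeffding} with
$b=0$ and $b=\alpha\log t$, gives
\[
\sum_{n\ge1}B_{i,n}\le\frac{\alpha\log T}{c_i},\qquad
\sum_{n\ge1}\E[O_{i,n}]\le\frac1{2c_i},\qquad
\sum_{n\ge1}\E[U_{i,n,t}]\le\frac{t^{-2\alpha}}{2c_i}.
\]
Taking expectations in~\eqref{eq:path} proves~\eqref{eq:ucb}.

It remains to compare constants for $\alpha>1/2$. If $T\le4$, then
$\Reg(T)\le4L\le2LK$, and~\eqref{eq:ucb-source} holds. If $T\ge5$, then
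$\log T>3/2$, so
$6\sum_{t\le T}t^{-2\alpha}\le6(1+\log T)\le10\log T\le20\alpha\log T$. Thus
\[
\E[\Reg(T)]\le K+32\alpha\log T\sum_{i=1}^K\frac1{\gamma_i}.
\]
For $i>L$ we have $\gamma_i\ge P_L\Delta_i$. For $i\le L$, let $k$ attain the
minimum defining $\gamma_i$. Exchange $i$ and $k$ in $(1,\dots,K)$ and keep
the first $L$ entries. This ranking has gap
$(P_i-P_k)(\theta_i-\theta_k)\in(0,\gamma_i]$, so
$\gamma_i\ge\Delta_{\min}$. Since $\sum_{j\le r}P_j\ge1$ and
$K\le2LK\zeta(2\alpha)$, inequality~\eqref{eq:ucb-source} follows. \qed

\section{Proof of Theorem~\ref{thm:dmed}}\label{app:dmed}

The following lemma will bound how long an underestimated optimal item can
fail the test~\eqref{eq:test}.

\begin{lemma}\label{lem:moment}
If $0<q<\theta_k$ and $n\ge1$, then
$\E\bigl[e^{n\,d(\X_{k,n},q)}\ind\{\X_{k,n}\le q\}\bigr]
\le n\,e^{-n\,d(q,\theta_k)}$.
\end{lemma}

\begin{proof}
The mean $\X_{k,n}$ takes at most $n$ values $x=s/n\le q$. For each of them,
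\[
\Prob\{\X_{k,n}=x\}\,e^{n\,d(x,q)}
=\left[\binom ns x^s(1-x)^{n-s}\right]
\Bigl(\frac{\theta_k}q\Bigr)^s\Bigl(\frac{1-\theta_k}{1-q}\Bigr)^{n-s}.
\]
The bracket is a binomial probability and so is at most one. The remaining
product is nondecreasing in $s$ and equals $e^{-n\,d(q,\theta_k)}$ at $s=nq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dmed}]
Put $q=\theta_L-\varepsilon$ and
\[
\tau=\sum_{k=1}^L\sum_{n\ge1}e^{n\,d(\X_{k,n},q)}\ind\{\X_{k,n}\le q\}.
\]
Call item $i$ \emph{accurate} in round $t$ if
$|\hat\theta_i(t-1)-\theta_i|<\varepsilon$. Call a round after the
initialization \emph{faulty} if it displays an inaccurate item, and let $N$
be the number of faulty rounds. We \emph{discard} the initialization, every
batch that contains a faulty round, and every batch that starts in a round
$t\le\tau+1$. We bound the loss along each sample path, so it does not matter
that this choice depends on the future.

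\medskip\noindent\emph{The discarded rounds have bounded expected loss.}
At most $N+\tau$ batches are discarded, so the discarded rounds have total
loss at most $KL(1+N+\tau)$. Lemma~\ref{lem:moment} and Pinsker's inequality
give
\[
\E[\tau]\le L\sum_{n\ge1}ne^{-2n\varepsilon^2}
=\frac L{4\sinh^2(\varepsilon^2)}\le\frac L{4\varepsilon^4}.
\]
Whether round $t$ is faulty is determined before $V(t)$ is drawn. If it is
faulty and $V(t)=L$, the count of some inaccurate item $i$ moves from $n$ to
$n+1$, and this happens at most once for each $(i,n)$. Hence,
by~\eqref{eq:hoeffding} with $b=0$,
\[
P_L\,\E[N]\le\sum_{i=1}^K\sum_{n\ge1}
\Prob\{|\X_{i,n}-\theta_i|\ge\varepsilon\}\le\frac K{\varepsilon^2}.
\]
This accounts for the second term of~\eqref{eq:dmed}.

\medskip\noindent\emph{Every remaining batch has leaders $(1,\dots,L)$.}
Let such a batch start in round $t$, and call its leaders and candidates
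\emph{active}. Each active item is displayed in the batch, and its statistics
do not change before its first display there. Since no round of the batch is
faulty, all active items are accurate in round $t$.

Suppose that some $k\le L$ is not active. Then some $i>L$ is a leader, so
\[
\hat\theta_k\le\hat\theta_{a_L}\le\hat\theta_i<\theta_i+\varepsilon<q .
\]
Since $k$ fails the test~\eqref{eq:test}, we get
$n_k\,d(\hat\theta_k,q)\ge n_k\,d(\hat\theta_k,\hat\theta_{a_L})\ge\log(t-1)$.
One term of $\tau$ is then at least $t-1$, which contradicts $t>\tau+1$.
Thus $1,\dots,L$ are all active. By accuracy and the choice of $\varepsilon$,
each $k\le L$ has a larger estimate than every active $i>k$. The leaders are
therefore $1,\dots,L$, in this order.

\medskip\noindent\emph{The remaining loss comes from exploration.}
In a remaining batch, a round has loss $\Delta_i$ if it exposes a candidate
$i>L$, and loss zero otherwise. If such an exposure occurs by round $T$, the
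count $n\ge1$ of $i$ just before it is the one used in~\eqref{eq:test}. As
$i$ and $L$ were accurate in that test,
\[
n\,d(\theta_i+\varepsilon,\theta_L-\varepsilon)
\le n\,d(\hat\theta_i,\hat\theta_L)<(1+\alpha)\log T .
\]
Each $(i,n)$ occurs at most once, so item $i$ has at most
$(1+\alpha)\log T/d(\theta_i+\varepsilon,\theta_L-\varepsilon)$ such
exposures. Together with~\eqref{eq:loss}, this proves~\eqref{eq:dmed}.
Dividing by $\log T$, and letting $T\to\infty$ and then
$\varepsilon\downarrow0$, gives~\eqref{eq:dmed-source}.
\end{proof}

\end{document}
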